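# The smallest mean queue length of the $M^X$/semi-Markov/1 queue with exceptional services in heavy traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single-server queue with batch Poisson arrivals and semi-Markov service times, in which a service may follow a different law if the preceding departure leaves fewer than $K$ customers behind. For $K=1$ this is the queue with exceptional first service. We prescribe the load $\rho$ and the stationary distribution of a service time, and minimize the mean queue length over all such service mechanisms with finitely many types. For non-constant service times and finite service-time and batch-size variances, we find the exact asymptotics of the infimum as $\rho\uparrow1$, for every fixed $K\ge1$. Without exceptional services its order is $(1-\rho)^{-1}$. An exceptional first service lowers the order to $(1-\rho)^{-1/2}$, and no further. With single arrivals and exponentially distributed service times, the order is $(1-\rho)^{-2^{-K}}$. The asymptotics contain one universal constant, which is defined by a boundary problem for Brownian motion and lies between $0.81$ and $1$.

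**Keywords** batch arrivals, semi-Markov service times, exceptional first service, queue length, heavy traffic.

## 1 Introduction

A server often behaves differently after it has been idle. A machine needs a setup, and a driver who reaches an empty intersection faces other gaps than one who has queued. If successive service times are dependent, the effect of an idle period can outlast the first service. Abhishek, Boon and Núñez-Queija [1] analyze a queue with both features. They find that the queue length scaled by $1-\rho$ has an exponential heavy-traffic limit, in which the exceptional first service leaves no trace.

In this paper we ask how short the queue in that model can be made. We fix the arrival process and the stationary distribution of a single service time, so that only the arrangement of long and short services is free. The arrangement may be adapted to the load. The model gives the server a finite memory and one piece of feedback: it notices when the system empties. More generally, we let it notice the queue lengths $0,\dots,K-1$.

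This feedback changes the heavy-traffic exponent. Suppose that service times are non-constant and unbounded, and that service times and batch sizes $B$ have finite variance. For $K=1$, the infimum of the mean queue length is then asymptotic to
$$\kappa\sqrt{\mathbb E[B^2]/(1-\rho)},\qquad 0.81<\kappa<1,$$
whatever the service-time distribution. For single arrivals and exponential service times, every further visible queue length halves the exponent. Theorem 1 gives the result for all $K\ge 1$ and includes bounded service times.

Semi-Markov service times go back to Neuts [11] and Çinlar [7], and exceptional first service to Yeo [14] and Welch [13]. The model of [1] extends that of [2]. Those papers analyze a given service mechanism. In the control literature, Berry and Gallager [5] obtain a square-root tradeoff between transmission power and delay, Ata, Harrison and Shepp [3] optimize the drift of a Brownian queue, and Spencer, Sudan and Xu [12] obtain logarithmic heavy-traffic growth under online admission control. In these three papers the controller sees the queue length. Jagannathan, Modiano and Zheng [10] study how limited queue-length information affects congestion exponents. Closest to our information structure is the inventory model of Bensoussan, Çakanyıldırım and Sethi [4], where the stock is observed only when it is zero. That a square root is attainable is suggested by the familiar economic-order-quantity balance between a setup and a drift. We know of no earlier lower bound over all mechanisms with this feedback, nor of the sharp constant or the exponents for $K\ge2$.

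Section 2 describes the model. Section 3 derives stationary relations that hold for every service mechanism. In Section 4 we obtain matching heavy-traffic bounds, which together give Theorem 1. Section 5 contains a numerical example with two types.

## 2 Model description

Batches arrive according to a Poisson process with rate $\lambda$. Their sizes are independent copies of $B\ge1$, with generating function $B(z)$ and $\mathbb E[B^2]<\infty$. We put $\sigma^2=\mathbb E[B^2]/\mathbb E[B]$.

The $n$th customer has a type $J_n$ from a finite set and a service time $S_n>0$, during which $A_n$ customers arrive. The number left behind at its departure satisfies
$$X_n=X_{n-1}-1+A_n+B_n1_{\{X_{n-1}=0\}},\tag{2.1}$$
where $B_n$ is the size of the batch that ends an idle period. Given the past, with $J_n=i$ and $X_{n-1}=k$, the pair $(S_n,J_{n+1})$ is drawn from a kernel $G^{(k)}_{ij}(ds)$, independently of future arrivals. We require that $G^{(k)}=G$ for all $k\ge K$. We call $G$ the *regular* kernel, and services with $X_{n-1}<K$ *exceptional*. The model of [1] is the case $K=1$.

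Fix a non-degenerate distribution $F$ on $(0,\infty)$ with mean $1$ and finite variance, and let $\rho=\lambda\mathbb E[B]<1$. A system is *admissible* if $(X_n,J_{n+1})$ is stationary and ergodic and $S_n$ has distribution $F$. Thus $\rho$ is the actual utilization of the server. We study
$$L_K(\rho)=\inf\{\mathbb E[X]:\text{the system is admissible}\},$$
where the infimum is over the kernels and the number of types. Unless stated otherwise, $K\ge1$ is fixed. The limit $\rho\uparrow1$ is taken by increasing $\lambda$.

The increments in (2.1) have mean zero, so every admissible system has
$$\mathbb P(X=0)=q:=(1-\rho)/\mathbb E[B].$$

Let $s(u)=F^{-1}(1-u)$, $0<u<1$, be the decreasing quantile function. Let $\bar s=s(0+)\in(1,\infty]$, and
$$\Lambda(x)=\int_0^xe^{-\lambda s(u)}\,du .$$
The function $\Lambda$ is increasing and convex. We distinguish two cases.

* If $\bar s<\infty$, let $z_*$ be the root in $(0,1)$ of $z=\exp\{-\bar s(1-B(z))/\mathbb E[B]\}$, and put
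$$\nu_K=q\,(1-B(z_*))/z_*^{K-1}.\tag{2.2}$$
* If $\bar s=\infty$, let $z_*=0$. For $\rho$ close to $1$, put
$$\nu_K=q_{K-1},\qquad\text{where } q_0=q,\quad \Lambda(q_k)=q_{k-1}.\tag{2.3}$$
Here $\Lambda(x)=o(x)$ as $x\downarrow0$, so $q_k\to0$ and $q_{k-1}=o(q_k)$ as $\rho\uparrow1$.

## 3 Stationary queue length analysis

In this section, $o(1)$ refers to $\rho\uparrow1$ and is uniform over admissible systems.

### 3.1 Departure epochs

A *blind period* starts at a departure with $X_{n-1}<K\le X_n$. It ends at the next departure that leaves $K-1$ customers. During it we call $X-K+1$ the *excess*, and we denote the initial excess by $Y\ge1$. Let $\beta$ be the probability that a departure starts a blind period, and let $\mathbb E^\circ$ denote expectation given that it does. With $Q_k=\mathbb P(X\le k)$, we shall show that
$$Q_{K-1}=o(1),\qquad \nu:=\beta\,\mathbb E^\circ[1-z_*^Y]\le(1+o(1))\,\nu_K .\tag{3.1}$$

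The integral of $e^{-\lambda S_n}$ over an event of probability $x$ is at least $\Lambda(x)$. Therefore
$$Q_{k-1}\ge\mathbb P(1\le X_{n-1}\le k,\ A_n=0)\ge\Lambda(Q_k-q),\qquad k\ge1 .$$
As $Q_0=q$, induction gives $Q_{K-1}=o(1)$.

Suppose that $\bar s=\infty$. If $Q_{k-1}\le cq_{k-1}$ for a constant $c\ge1$, convexity yields $\Lambda(Q_k-q)\le c\Lambda(q_k)\le\Lambda(cq_k)$. Hence $Q_k\le cq_k+q=(c+o(1))q_k$. By induction, $\nu=\beta\le Q_{K-1}\le(1+o(1))q_{K-1}$.

Suppose that $\bar s<\infty$. Then $\mathbb E[z_*^{A_n}\mid S_n]=e^{-\lambda S_n(1-B(z_*))}\ge z_*$. So $\Delta_n=z_*^{X_n}-z_*^{X_{n-1}}$ has conditional mean at least $0$ when $X_{n-1}\ge1$, and at least $B(z_*)-1$ when $X_{n-1}=0$. Since $\mathbb E[\Delta_n]=0$,
$$\mathbb E[\Delta_n;X_{n-1}\ge K]\le q(1-B(z_*)).$$
Over one blind period the $\Delta_n$ add up to $z_*^{K-1}(1-z_*^Y)$. The left-hand side therefore equals $z_*^{K-1}\nu$, and (3.1) follows.

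### 3.2 Arbitrary epochs

By PASTA and level crossing, as in [1, Section 3.3], the time-average queue length equals $\mathbb E[X]-\mathbb E[B(B-1)]/(2\mathbb E[B])$. In particular, it is at most $\mathbb E[X]$.

In this subsection and in Section 4.2 we rescale time so that customers arrive at rate one. Consider a blind period that starts at time $0$, and let $\mathcal N(t)$ count the arriving customers. Continue the sequence of regular services indefinitely, and let $D(t)$ count its completions. The process $D$ is independent of $\mathcal N$. For $\ell>0$, define
$$Z_\ell(t)=\frac{\mathcal N(\ell t)-\ell t}{\sigma\sqrt\ell},\qquad b(t)=\frac{Y+\ell t-D(\ell t)}{\sigma\sqrt\ell}.$$
The Lévy process $Z_\ell$ has mean zero and variance $t$, and its law does not depend on $\rho$. The function $b$ is a *schedule*: it is right-continuous and piecewise linear, with finitely many pieces on bounded intervals. The excess at time $\ell t$ is $\sigma\sqrt\ell\,(Z_\ell(t)+b(t))$. The blind period has length $\ell\tau$, where
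$$\tau=\inf\Big\{t:\ \inf_{t'\le t}\big(Z_\ell(t')+b(t')\big)\le0\Big\}.\tag{3.2}$$

The fraction of time outside blind periods is at most $1-\rho+(Q_{K-1}\mathbb E[S^2])^{1/2}=o(1)$, by Cauchy–Schwarz. Blind periods start at rate $\beta$. When $\mathbb E[X]<\infty$, Palm inversion therefore gives
$$1-o(1)-\frac{\mathbb E[X]}{\sigma\sqrt\ell}\ \le\ \beta\ell\;\mathbb E^\circ\!\int_0^\tau\big(1-Z_\ell(t)-b(t)\big)\,dt.\tag{3.3}$$

## 4 Heavy-traffic analysis

### 4.1 A boundary problem for Brownian motion

Let $W$ be standard Brownian motion. For a continuous piecewise linear function $b$ on a finite interval $[0,T]$, with $b(0)>0$, let $\tau_b$ be the minimum of $T$ and the first zero of $W+b$. Define
$$m(b)=\mathbb E[\tau_b],\qquad I(b)=\mathbb E\int_0^{\tau_b}(W(t)+b(t))\,dt,\qquad \kappa=\inf_{T,\,b}\frac{I(b)}{m(b)^{3/2}}.\tag{4.1}$$
We first show that $0.81<\kappa<1$.

**Upper estimate.** For $b(t)=1-t$ and $T=\infty$, the standard first-passage formulas give $m(b)=I(b)=1$. Subtract $\frac12(1-t/\delta)^+$ from $b$, with $\delta<1/4$. Unless $W$ reaches $-1/4$ before time $\delta$, the lifetime is unchanged and the area falls by $\delta/4$. The excluded event has probability $o(\delta^2)$, and the area never increases. So $I\le1-\delta/4+o(\delta)$ and, by Cauchy–Schwarz, $m\ge1-o(\delta)$. Taking $\delta$ small and truncating at a large $T$ gives $\kappa<1$.

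**Lower estimate.** For $0<t<T$, let $\varphi(t,\cdot)$ be the density of $W(t)+b(t)$ on $\{\tau_b>t\}$. Write $M$ for its mass and $M\bar x$ for its first moment. On each linear piece of $b$, the density is smooth and satisfies $\varphi_t=\frac12\varphi_{xx}-b'\varphi_x$, with $\varphi(t,0)=0$. Integrating by parts, and comparing with the Gaussian density, we get
$$-\frac d{dt}\|\varphi\|_2=\frac{\|\varphi_x\|_2^2}{2\|\varphi\|_2},\qquad\|\varphi\|_2\le(4\pi t)^{-1/4}.\tag{4.2}$$
Neither relation involves $b$. For $y>0$,
$$M\Big(\frac{2y}3-\bar x\Big)\le\int_0^y\Big(\frac{2y}3-x\Big)\varphi\,dx=\int_0^y\frac{(y-x)(y-3x)}6\,\varphi_x\,dx\le\sqrt{\frac{y^5}{270}}\;\|\varphi_x\|_2 .$$
The choice $y=5\bar x/2$ gives $\|\varphi_x\|_2^2\ge\frac{768}{625}M^2\bar x^{-3}$.

The sharp form of Nash's inequality [6] states that $\|f\|_2^6\le\frac{27}{16\pi^2}\|f\|_1^4\|f'\|_2^2$ for $f\in H^1(\mathbb R)\cap L^1(\mathbb R)$. Inserting both inequalities in (4.2) gives $-\frac d{dt}\|\varphi\|_2\ge0.796\,M\bar x^{-5/2}$. Since $(1-\bar x)\bar x^{5/2}\le0.1233$, we obtain
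$$M(1-\bar x)\le-0.155\,\frac d{dt}\|\varphi\|_2 .$$
We use this for $t\ge0.045$, and $M(1-\bar x)\le1$ for smaller $t$. Then
$$m(b)-I(b)\le0.045+0.155\,(0.18\pi)^{-1/4}<0.224 .$$
Replacing $b(t)$ by $cb(t/c^2)$ multiplies $m$ by $c^2$ and $I$ by $c^3$. Maximizing over $c$ gives $4m(b)^3/(27I(b)^2)\le0.224$, whence $\kappa>0.81$.

Now put $g=4/(27\kappa^2)$, the maximum of $x-\kappa x^{3/2}$ over $x\ge0$. For every schedule $b$ and finite $T$, with $\tau$ defined as in (3.2) for the process $W$,
$$\mathbb E\int_0^{\tau\wedge T}(1-W(t)-b(t))\,dt\le g.\tag{4.3}$$
For continuous $b$ this follows from (4.1). Otherwise, replace each jump by a steep segment below the graph. As the segments steepen, the running infima of $W+b$ are approached from below, and dominated convergence applies.

### 4.2 Lower bound

We need a version of (4.3) for $Z_\ell$ that is uniform in the schedule and accounts for blind periods that end very early. We shall prove that for every $\eta>0$ there are $t_0>0$ and $\ell_0$ such that
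$$\mathbb E\int_0^\tau(1-Z_\ell(t)-b(t))\,dt\le g\,\mathbb P(\tau>t_0)+\eta\tag{4.4}$$
for all $\ell\ge\ell_0$ and all deterministic schedules with $\mathbb E[\tau]<\infty$. Write $M(t)=\mathbb P(\tau>t)$ and $\gamma(t)=\mathbb E[1-Z_\ell(t)-b(t);\tau>t]$.

**Bounding the horizon.** By the central limit theorem, for large $\ell$ the variable $Z_\ell(16)$ lies in any given interval of length $2$ with probability at most $1/4$. We have $1-x\le2\cdot1_{\{x\le2\}}-1$ for $x>0$. Conditioning at time $t-16$ thus gives
$$\gamma(t)\le\tfrac12M(t-16)-M(t),\qquad t\ge16 .$$
Together with $\gamma\le2-M$ on $[0,16]$, this yields $\int_0^\infty\gamma\le32-\frac12\mathbb E[\tau]$. We may therefore assume that $\mathbb E[\tau]\le64$. Then
$$\int_T^\infty\gamma\le8M(T-16)\le\frac{512}{T-16}.$$
Fix $T$ so that this is at most $\eta/3$.

**Bounding the schedule.** Replace $b$ by $\min(b,c)$. This does not increase $\tau$, and it changes $\tau\wedge T$ only if $\inf_{[0,T]}Z_\ell\le-c$. By Kolmogorov's inequality, $\int_0^T\gamma$ decreases by at most $T^2/c^2$. Fix $c>0$ so that this is at most $\eta/3$, and assume from now on that $b\le c$.

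**Coupling.** Let $\delta$ be small, $j_0=\lceil1/\delta\rceil$, and $t_j=\delta^{3(j_0-j)+1}$ for $0\le j\le j_0$. There are consecutive points $t'=t_j$ and $t''=t_{j+1}$ with $\mathbb P(t'<\tau\le t'')\le\delta$. Put $\varepsilon=\delta\sqrt{t''}$. By Chebyshev's inequality, $\mathbb P(|Z_\ell(t')|>\varepsilon/2)\le4\delta$.

Apply the invariance principle to the increments after $t'$. For large $\ell$ it provides a Brownian motion $W$, independent of the history up to $t'$, such that
$$|Z_\ell(t)-W(t-t')|\le\varepsilon\quad\text{on }[t',T]\tag{4.5}$$
outside an event of probability $5\delta$. There are finitely many choices of $j$, so the threshold for $\ell$ does not depend on $b$.

Let $\tilde b(t)=1$ for $t<t''-t'$, and $\tilde b(t)=b(t+t')$ afterwards. Define $\tilde\tau$ and $\tilde\gamma$ from $(W,\tilde b)$. For $t\in[t'',T]$, the events $\{\tau>t\}$ and $\{\tau>t',\ \tilde\tau>t-t'\}$ coincide unless one of the following occurs:

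* $t'<\tau\le t''$;
* (4.5) fails;
* $W$ reaches $-1$ before time $t''$;
* $\inf_{t''\le x\le t}(W(x-t')+b(x))\in[-\varepsilon,\varepsilon]$.

The last infimum is $W(t''-t')$ plus an independent variable. So the last event has probability at most $2\varepsilon/\sqrt{2\pi(t''-t')}\le\delta$, and the four events together have probability at most $8\delta$. By independence, $b\le c$ and Cauchy–Schwarz,
$$\gamma(t)\le M(t')\,\tilde\gamma(t-t')+\varepsilon+8\delta(1+c)+\sqrt{8\delta T}.$$
Moreover $\gamma\le1$ everywhere, and $\tilde\gamma\ge-1$ on $[0,t''-t')$. Integrating and using (4.3) gives $\int_0^T\gamma\le gM(t_0)+O(\sqrt\delta)$, with a constant depending only on $T$ and $c$. A small $\delta$ proves (4.4).

**Application to the queue.** We claim that, uniformly in $Y$ and in the system,
$$\mathbb P(\tau>t_0\mid Y)\le1-z_*^Y+o(1)\qquad(\ell\to\infty).\tag{4.6}$$
This is trivial if $\bar s=\infty$. Otherwise the blind period is no longer than the time $\tau^*$ that it would take with all services equal to $\bar s$. We have $\mathbb P(\tau^*<\infty\mid Y)=z_*^Y$. Furthermore, $\mathbb P(\ell t_0<\tau^*<\infty\mid Y)$ tends to zero for each $Y$ and is at most $z_*^Y$, so it tends to zero uniformly.

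Take $\ell=1/(3g\nu_K)$ in (3.3), and apply (4.4) conditionally on the schedule. By (4.6), (3.1) and $\beta\le\nu/(1-z_*)$,
$$1-\frac{\mathbb E[X]}{\sigma\sqrt\ell}\le\frac13+\frac{\eta}{3g(1-z_*)}+o(1).$$
As $\eta$ is arbitrary and $2/(3\sqrt{3g})=\kappa$, we conclude that
$$\liminf_{\rho\uparrow1}\sqrt{\nu_K}\,L_K(\rho)\ge\kappa\sigma.\tag{4.7}$$

### 4.3 Upper bound

Fix $b$ and $T$ as in (4.1), and $\eta\in(0,1/10)$. We shall choose a small $\zeta\in(0,1/4)$, then a large integer $r$, and then let $\rho\uparrow1$. The symbols $O$ and $o$ may depend on these choices. Constants denoted by $C$ depend only on $b,T,F,B$ and $K$.

We say that a service *has density* $f$ if its length is $s(u)$, with $u$ drawn from the probability density $f$ on $(0,1)$. For such a service, $\mathbb E[A]-1=\int(\rho s-1)f$. The constant density $1$ corresponds to $F$.

Let $f_+$ and $f_-$ be uniform on $(\zeta,2\zeta)$ and $(\frac12,1)$, respectively. For small $\zeta$ their mean service times satisfy $\mu_-<1<\mu_+$. Let $z_+\in(0,1)$ solve $z=\int e^{-\lambda s(1-B(z))}f_+$. Then $z_+\to z_*$ if we let $\rho\uparrow1$ and then $\zeta\downarrow0$.

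A *cycle* runs from the end of one blind period to the end of the next. It consists of exceptional services, a fixed program that follows $b$, and a remainder that makes the service-time distribution exactly $F$.

**Exceptional services.** A service with $X_{n-1}=k<K$ has density $f^{(k)}$, independently of the past. Let $v_k$ be the expected number of such services in a cycle, and put
$$U=\sum_{k<K}v_kf^{(k)},\qquad\beta=q/v_0,\qquad p=\mathbb E[1-z_+^Y].$$
The notation $\beta$ will turn out to agree with Section 3. We choose the $f^{(k)}$ so that, for small $\zeta$,
$$\beta\to0,\quad p\ge\frac{1-z_*}2,\quad\beta p\ge(1-2\eta)\nu_K,\quad\int U=O(1),\quad\mathbb E[Y^2]=o(1/\beta).\tag{4.8}$$
Note that $p\ge1-z_+$ and $\mathbb E[Y^2]\le C\int(1+s^2)U$ for any choice.

If $\bar s<\infty$, take all $f^{(k)}=f_+$. The $v_k$ are then bounded, and $v_0$ is bounded away from zero. The process $z_+^{X_n}$ has drift $0$ at positive levels and drift $B(z_+)-1$ at level $0$. Optional stopping gives $z_+^{K-1}p=v_0(1-B(z_+))$. Thus $\beta p=q(1-B(z_+))/z_+^{K-1}$, and (4.8) follows. In this case $\beta U\to0$ uniformly.

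If $\bar s=\infty$, put $a_{-1}=0$, $a_0=(1+\eta)q$, and $\Lambda(a_k)=a_{k-1}$ for $k\ge1$. Let $f^{(k)}$ be uniform on $(a_{k-1},a_k)$. We have $q_k\le a_k\to0$ and $a_{k-1}=o(a_k)$. Each exceptional service starts a blind period with probability $1-o(1)$. At a level $k\ge1$, it sees no arrival with probability
$$\frac{\Lambda(a_k)-\Lambda(a_{k-1})}{a_k-a_{k-1}}\sim\frac{a_{k-1}}{a_k}.$$
Level $k-1$ can first be reached only through such a service. Therefore
$$v_k\sim\frac{a_k}{a_{K-1}},\qquad\beta\sim\frac{a_{K-1}}{1+\eta},\qquad\beta v_k\sim\frac{a_k}{1+\eta}.$$
Eventually $\beta v_k<a_k-a_{k-1}$. In this case $\beta U\le1$, and $U$ vanishes outside $(0,a_{K-1})$. Since $\int_0^{a_{K-1}}s^2\to0$, (4.8) holds again.

**The program.** A *round* consists of one service from each of the uniform densities on $(i/r,(i+1)/r)$, $1\le i<r$, followed by $\lfloor\sqrt r\rfloor$ services with density $\alpha f_++(1-\alpha)f_-$. Let $R$ be the number of services in a round.

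The omitted interval $(0,1/r)$ has mean service time $\mu_0=o(\sqrt r)$ as $r\to\infty$, because $s\in L^2$. The average mean service time in a round equals $1$ when
$$\alpha\mu_++(1-\alpha)\mu_-=1+(\mu_0-1)/\lfloor\sqrt r\rfloor .$$
For large $r$ this has a solution $\alpha_0\in(0,1)$. For large $r$ we also have:

* the average density over a round is at most $1+\eta$, for every $\alpha$;
* the average variance of the service times in a round is at most $\eta$, since the averages of $s$ over the $r$ intervals converge to $s$ in $L^2$.

Let $\sigma_1^2\in[\sigma^2,\sigma^2+\eta]$ be the average of $\operatorname{Var}(A)$ over a round, at $\rho=1$ and $\alpha=\alpha_0$. Define $\ell$ by
$$\beta p\,\ell\,m(b)=1-3\eta.\tag{4.9}$$
In every blind period the program starts with $\lceil\sigma_1b(0)\sqrt\ell/(\rho\mu_+-1)\rceil$ services of density $f_+$. These are followed by $\lfloor\ell T/R\rfloor$ rounds. In round $j$ we choose $\alpha=\alpha_0+o(1)$ so that the expected change of the queue length is
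$$\sigma_1\sqrt\ell\,\big(b(jR/\ell)-b((j-1)R/\ell)\big).$$
All these service times are independent. The program is abandoned if the blind period ends.

The initial services are survived with probability $p+o(1)$, by the argument used for (4.6). As $\mathbb E[Y^2]=o(\ell)$, they leave an excess $(b(0)+o(1))\sigma_1\sqrt\ell$ in probability. The service times in the rounds are bounded and $\mathbb E[B^2]<\infty$, so Lindeberg's condition holds. The subsequent excess, with space scaled by $\sigma_1\sqrt\ell$ and the customer index by $\ell$, thus converges to $W+b$ until its first zero. Almost surely that zero is crossed immediately and does not occur at $T$. Doob's $L^2$ inequality supplies uniform integrability.

Let $n_P$ be the number of program services performed. Let $\Sigma_P$ be the sum of the excesses at their starts, and $Y'$ the excess when the program finishes or is abandoned. We obtain
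$$\begin{aligned}
\mathbb E[n_P]&=(p\,m(b)+o(1))\,\ell, & \mathbb E[\Sigma_P]&=(p\sigma_1I(b)+o(1))\,\ell^{3/2},\\
\mathbb E[Y']&=(p\sigma_1c_b+o(1))\sqrt\ell, & \mathbb E[Y'^2]&\le C\ell,
\end{aligned}\tag{4.10}$$
where $c_b=\mathbb E[W(T)+b(T);\tau_b=T]>0$.

**The remainder.** Let $V$ be the sum of the densities in the program, each weighted by the probability that it is used. These probabilities decrease along the program, so $V\le(1+\eta)\mathbb E[n_P]+O(\sqrt\ell)$ pointwise. Also, $V$ vanishes on $(0,u_*)$, where $u_*=\min(\zeta,1/r)$. By (4.9) and (4.10), eventually $\beta V\le1-2\eta$. In both cases above it follows that
$$h:=1-\beta(U+V)\ge0\ \text{ on }(0,1),\qquad h\ge\eta\ \text{ on }(u_*,1),\qquad w:=\int h\to3\eta .$$
If the blind period outlasts the program, we finish it with independent services of density $H=h/w$.

Wald's identity, applied to (2.1), gives $\mathbb E[Y']=\int(\rho s-1)(U+V)+v_0\mathbb E[B]$. Since $\beta v_0\mathbb E[B]=1-\rho=-\int(\rho s-1)$, the downward drift in the remainder is
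$$d:=-\int(\rho s-1)H=\beta\,\mathbb E[Y']/w>0 .$$
The queue decreases by at most one per service. So the remainder has on average $\mathbb E[Y']/d=w/\beta$ services, and the densities used in a cycle add up to
$$U+V+(w/\beta)H=1/\beta .$$
Hence a cycle has mean length $1/\beta$, and the stationary service-time distribution is *exactly* $F$.

In the remainder, $e_2:=\mathbb E[(A-1)^2]\le C/w$, because $H\le1/w$. By (4.9) and (4.10), $1/d\le C\eta\sqrt\ell$. The function $y^2/(2d)+e_2y/(2d^2)$ of the excess $y$ has drift $-y$. The expected sum of the excesses in the remainder is therefore at most
$$\frac{\mathbb E[Y'^2]}{2d}+\frac{e_2\,\mathbb E[Y']}{2d^2}\le C\eta\,\ell^{3/2}.$$
By the renewal-reward theorem, $\mathbb E[X]\le K+\beta\ell^{3/2}\big(p\sigma_1I(b)+C\eta+o(1)\big)$. Using (4.8) and (4.9), we find
$$\limsup_{\rho\uparrow1}\sqrt{\nu_K}\,\mathbb E[X]\le\frac{\sigma_1I(b)+C\eta}{\sqrt{1-2\eta}\;m(b)^{3/2}}.\tag{4.11}$$

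**The types.** It remains to realize this mechanism with finitely many types. We do so with an irreducible regular kernel, as assumed in [1]. Let $f_1,\dots,f_N$ be the densities in the program, and use the types $0,1,\dots,N$. An exceptional service ignores the current type and is followed by type $1$.

For a small $\xi>0$, let $\pi_i=\xi^{N+1-i}$ for $i\ge1$, and $\pi_0=1-\sum_{i\ge1}\pi_i$. In terms of densities, the non-zero entries of $G$ are
$$G_{i,i+1}=f_i\quad(1\le i<N),\qquad G_{Nj}=\pi_jf_N,\qquad G_{0j}=\frac{\pi_j}{\pi_0}\big(H-\xi f_N-\xi f_{j-1}1_{\{j\ge2\}}\big).$$
Every $f_i$ is bounded and supported in $(u_*,1)$, where $H$ is bounded below. So for small $\xi$ we have $G_{0j}\ge\pi_jH/2$. Each row has mass one, and the type chain is irreducible. By construction,
$$\sum_i\pi_iG_{ij}=\pi_jH .$$
Thus, if a type has law $\pi$ independently of the past, the service has density $H$ and the next type again has law $\pi$, independently of that service. The type after the program has law $\pi$. The later services are therefore independent with density $H$, as required.

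The cycles are independent and have finite mean, so the system is admissible. Letting $\eta\downarrow0$ in (4.11) and optimizing over $b$ gives
$$\limsup_{\rho\uparrow1}\sqrt{\nu_K}\,L_K(\rho)\le\kappa\sigma.\tag{4.12}$$

### 4.4 The heavy-traffic limit

Combining (4.7) and (4.12), we arrive at the main result.

**Theorem 1.** *Let $F$ be a non-degenerate distribution on $(0,\infty)$ with mean $1$ and finite variance, let $\mathbb E[B^2]<\infty$, and fix $K\ge1$. Then*
$$L_K(\rho)\sim\kappa\sqrt{\frac{\mathbb E[B^2]}{\mathbb E[B]\,\nu_K}}\qquad\text{as }\rho\uparrow1,$$
*where $\nu_K$ is given by (2.2) or (2.3), and $\kappa\in(0.81,1)$ is given by (4.1). The same holds if the regular type chain is required to be irreducible. In particular, for the queue with exceptional first service,*
$$L_1(\rho)\sim\kappa\sqrt{\frac{\mathbb E[B^2]}{(1-B(z_*))(1-\rho)}},$$
*with $B(z_*)=0$ if $F$ has unbounded support.*

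**Remark 1.** For exponential $F$ and single arrivals, $\Lambda(x)=x^{1+\rho}/(1+\rho)$, so $q_k\sim\sqrt{2q_{k-1}}$. Consequently,
$$L_K(\rho)\sim\frac{\kappa}{\sqrt2}\Big(\frac2{1-\rho}\Big)^{2^{-K}},\qquad K=1,2,\dots$$
For bounded $F$, by contrast, the exponent is $1/2$ for every $K\ge1$. Each additional level then multiplies the constant by $\sqrt{z_*}$.

**Remark 2.** For $K=0$ the service times are independent of the arrivals, and the waiting time is a convex function of them. By Jensen's inequality and Little's law, constant service times give a lower bound (compare [9]). This bound is asymptotic to $\sigma^2/(2(1-\rho))$. Independent service times attain the same order. Dependence alone therefore cannot change the exponent.

**Remark 3.** Theorem 1 is consistent with [1]. There the traffic intensity is computed from the regular kernel, and the type transition probabilities stay fixed in the limit. Here the kernels and the number of types depend on the load. In our construction the regular kernel, in its own stationary regime, even produces independent service times. Their dependence in the queue comes from the restarts.

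**Remark 4.** We have no closed form for $\kappa$. The linear boundary $b(t)=1-t$ corresponds to a setup followed by a constant drift, as in Brownian inventory models [8]. By Section 4.1 it is not optimal, but no other boundary improves on it by as much as $19\%$.

## 5 Numerical example

Two types already give the square-root order in the following example. Take $K=1$, single arrivals, exponential $F$ and $\rho\ge0.95$. Put $a=2\sqrt{1-\rho}$.

A *slow* service has the law $F_1$ of $2$ plus a unit exponential variable. Every busy period begins with a slow service. After each slow service the server switches to the second type with probability $a$, and then keeps that type until the system empties. For simplicity, the regular type chain is thus reducible in this example.

Let $A_1(z)=e^{-2\rho(1-z)}/(1+\rho(1-z))$, and let $\hat z\in(0,1)$ solve $z=(1-a)A_1(z)$. A busy period contains on average $(1-\hat z)/a$ slow services. Put $\theta=(1-\rho)(1-\hat z)/a$. The second type has law $(F-\theta F_1)/(1-\theta)$, which is a probability distribution because $\theta\le e^{-2}$. Denote its arrival generating function by $A_2(z)$. The Wald argument of Section 4.3 shows that the stationary service time is exactly exponential.

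Let $h_1(z)=\mathbb E[z^{(X-1)^+};\text{the next service is slow}]$. From (2.1) we obtain
$$h_1(z)=\frac{(1-\rho)(z-\hat z)}{z-(1-a)A_1(z)},\qquad \mathbb E[z^X]=\frac{(1-\rho)(z-1)A_2(z)+zh_1(z)(A_1(z)-A_2(z))}{z-A_2(z)}.$$
With $\delta=2\rho\theta/(1-\theta)$, differentiation gives
$$\mathbb E[X]=\rho+\frac{1}{1-\rho+\delta}\Big(\rho^2+\frac{\delta}{1-\hat z}+\delta\,\frac{3\rho(1-a)-1}{a}\Big).$$
The table compares this mean with those for independent and for constant service times.

| $\rho$ | $M/M/1$ | $M/D/1$ | two types, exponential marginal |
|---|---|---|---|
| 0.99 | 99 | 50.0 | 17.4 |
| 0.999 | 999 | 500 | 62.3 |
| 0.9999 | 9999 | 5000 | 205 |

Substituting $z=e^{-x\sqrt{1-\rho}}$ yields
$$\lim_{\rho\uparrow1}\mathbb E\big[e^{-x\sqrt{1-\rho}\,X}\big]=\frac1{1+x}\cdot\frac{p_0}{p_0+x},\qquad p_0=\lim_{\rho\uparrow1}(1-\hat z)\approx0.917 .$$
The limit is the law of a sum of two independent exponential variables, with mean about $2.09$. By Theorem 1, additional types can lower the limiting scaled mean to $\kappa$, but not below it.
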